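# WHICH RLVR FLOWS ARE INFORMATION PROJECTIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement Learning with Verifiable Rewards (RLVR) is often run without a reference model, in the hope that training stays as close to the base policy as its reward allows. We study when this can be true for continuous-time expected dynamics, with all rewards allowed and the divergence left free. For a single softmax, we show that Group Relative Policy Optimization (GRPO) is an exact projection for the arithmetic minus the geometric mean of the likelihood ratios. We then classify the Riemannian gradient flows that are projections from every base, on policy classes of dimension at least three. Locally, either the class is flat and the flow is a time-changed Bregman flow, or the class is a convex hypersurface with a metric conformal to its second fundamental form. Next, consider an analytic model of dimension $k\ge2$ that lies in no affine space of dimension $k+1$. At almost every base, no preconditioned gradient flow, natural gradient included, is a projection for any divergence. On some reward, near the base, each such flow spends nearly twice the necessary KL-divergence or more. Finally, we construct two binary verifiers on three-token responses for which token-level tabular GRPO, at a finite training time, has accuracy below $\varepsilon$ on its own verifier and above $1-\varepsilon$ on the other.

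## 1 INTRODUCTION

RLVR with GRPO is a central tool for training reasoning models (Shao et al., 2024; Guo et al., 2025). A verifier usually accepts many responses, so many policies reach the same accuracy and the training dynamics choose among them. This choice affects both solution diversity (Yue et al., 2025) and forgetting. *RL's Razor* proposes that on-policy training favors the policy closest to the base in KL-divergence (Shenfeld et al., 2026).

Anonymous (2026) turns closeness into a design principle: an update should minimize a divergence from the base at every reward level that it attains. In a single-context tabular model, that work shows that GRPO violates the principle for KL, and derives $\beta$-Bregman flows that satisfy it without consulting the base. Its guarantee does not cover tokens or shared parameters. It also leaves open whether GRPO minimizes some other divergence. We therefore ask: *For which models and updates does any divergence exist that training minimizes at every reward level?*

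**First**, tabular GRPO has such a divergence (Theorem 3.1). It is the gap in the inequality of arithmetic and geometric means (AM–GM), applied to the ratios $\pi_i/\pi^0_i$. This gap is linear on the set of perfectly accurate policies, which explains why GRPO selects a single response.

**Second**, we classify the projection flows among all Riemannian gradient flows on policy classes of dimension at least three (Theorem 3.3). We do not assume that the divergence is convex, separable, or even continuous. Apart from one family on convex hypersurfaces, time-changed Bregman flows on flat classes are the only examples.

**Third**, we apply these ideas to language model policies. For analytic models with shared parameters, a dimension condition rules out every pair of preconditioner and divergence at almost every base (Theorem 4.1). The failure has a constant-factor gap, and a smaller absolute gap applies to every update that depends only on the current parameters and the reward. These statements are local and concern worst-case rewards. For token-level tables, we identify all projection flows that update each prefix from its own action values (Theorem 4.2). GRPO is not among them, and with deterministic binary verifiers it can miss the frontier by almost the whole range of accuracy (Theorem 4.4).

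## 2 PRELIMINARIES

**Reinforcement Learning with Verifiable Rewards** Let $[K]$ be a finite set of responses, $\Delta_K$ the probability simplex, and $\Delta_K^\circ$ its relative interior. With several prompts, $\pi\in\Delta_K$ denotes the joint law of prompt and response. A reward $r\in\mathbb R^K$ has value $J_r(\pi)=r^\top\pi$.

A *policy class* is a smooth map $\theta\mapsto\pi_\theta\in\Delta_K^\circ$ on a connected open set $\Theta\subseteq\mathbb R^n$. We consider bases $\pi^0=\pi_{\theta_0}$ near which the Jacobian has constant rank $k$, and flows

$$\dot\theta=P(\theta)\nabla_\theta J_r(\pi_\theta),\qquad \theta(0)=\theta_0. \tag{1}$$

The *preconditioner* $P$ is locally Lipschitz, independent of $r$, symmetric, positive semidefinite, and positive definite on the row space of the Jacobian. Policy gradient takes $P=I$. Natural gradient takes the pseudoinverse of the Fisher matrix. We write $\pi(t)=\pi_{\theta(t)}$.

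Only the paths of (1) matter below, and positive affine changes of $r$ preserve them. Every reward can therefore be placed in $[0,1]^K$ and implemented by a randomized binary verifier.

For one prompt and a binary verifier, suppose that $j$ of $G$ responses are accepted. Without length normalization, the conditional expectation of the on-policy GRPO update is

$$\frac{\sqrt{j(G-j)}}{G}\big(\nabla_\theta\log J_r-\nabla_\theta\log(1-J_r)\big).$$

For $G\ge2$, its average over $j$ is a positive multiple of $\nabla_\theta J_r$ (cf. Anonymous, 2026, Lemma F.1). Accordingly, we call (1) with $P=I$ the *GRPO flow*.

**Policy-Space Flows** A *policy-space flow* is $\dot\pi=\operatorname{grad}_gJ_r$, where $g$ is a smooth Riemannian metric on an embedded submanifold $\mathcal M\subseteq\Delta_K^\circ$. Examples are tabular and log-linear policy gradient, the $\beta$-Bregman flows in the interior, and, locally, natural gradient for any architecture.

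**Information Projection** We use a weak notion of optimality, which makes the negative results stronger.

**Definition 2.1** (Projection flow)**.** *Let $D$ be any real function on a set $U$ of policies. A policy $\pi\in U$ is $D$-efficient for $r$ if*

$$J_r(\pi')>J_r(\pi)\ \Longrightarrow\ D(\pi')>D(\pi)\qquad\text{for all }\pi'\in U.$$

*A flow is a projection flow at $\theta_0$ if there are a neighborhood $W$ of $\theta_0$ and a function $D$ on $U=\{\pi_\theta:\theta\in W\}$ with the following property. For every $r$ whose gradient at $\theta_0$ is nonzero, $\pi(t)$ is $D$-efficient for $r$ at every $t>0$ before the flow leaves $W$. It is a projection flow if this holds at every base.*

The function $D$ may depend on the base, the model and the optimizer. It may not depend on the reward. For quantitative statements we need a scale.

**Definition 2.2** (Regular divergence)**.** *A divergence $\mathrm D(\cdot\|\cdot)\ge0$ is regular if it is smooth on $\Delta_K^\circ\times\Delta_K^\circ$, vanishes exactly on the diagonal, and has there a positive definite Hessian in its first argument along the simplex.*

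Both directions of KL and all $\beta$-Bregman divergences are regular. Related works are reviewed in Appendix A, and all proofs are in Appendices C and D.

## 3 RLVR FLOWS WITH THE PROJECTION PROPERTY

### 3.1 GRPO Achieves an AM–GM Projection

Consider the single-context tabular model $\pi=\operatorname{softmax}(z)$. For weights $\lambda\in\Delta_K^\circ$, give logit $i$ the learning rate $1/\lambda_i$:

$$\dot z_i=\lambda_i^{-1}\pi_i\big(r_i-J_r(\pi)\big). \tag{2}$$

Uniform weights give the GRPO flow, up to a constant speed. Define the *AM–GM divergence*

$$\mathrm D_\lambda(\pi\|\pi^0)=\sum_i\lambda_i\frac{\pi_i}{\pi_i^0}-\prod_i\Big(\frac{\pi_i}{\pi_i^0}\Big)^{\lambda_i}.$$

It is nonnegative on $\Delta_K$ and vanishes only at $\pi^0$.

**Theorem 3.1** (The divergence that GRPO minimizes)**.** *Fix $r\in\mathbb R^K$ and $\pi^0\in\Delta_K^\circ$, and let $\pi(t)$ follow (2). Put $\Gamma_t=\prod_i(\pi_i(t)/\pi_i^0)^{\lambda_i}$ and $\tau_t=\int_0^t\Gamma_s\,ds$. For all $t\ge0$ and $\pi\in\Delta_K$,*

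$$\mathrm D_\lambda(\pi\|\pi^0)=\mathrm D_\lambda(\pi(t)\|\pi^0)+\Gamma_t\,\mathrm D_\lambda(\pi\|\pi(t))+\tau_t\big(J_r(\pi)-J_r(\pi(t))\big). \tag{3}$$

*Hence $\pi(t)$ is the unique minimizer of $\mathrm D_\lambda(\cdot\|\pi^0)$ among all policies with at least its reward.*

For $\lambda=\pi^0$, the flow (2) is natural gradient with the Fisher matrix frozen at the base, and $\mathrm D_\lambda=1-\exp(-\mathrm{KL}(\pi^0\|\pi))$. A constant preconditioner thus traces the exact frontier of forward KL, the predictor of forgetting identified by Shenfeld et al. (2026).

The theorem also gives a variational reason for the known collapse of GRPO. On every proper face of the simplex the geometric mean vanishes, so the divergence is linear and is minimized at a vertex.

**Corollary 3.2** (Limit policy)**.** *Suppose $r$ is nonconstant and a unique response $i^\star$ maximizes $\pi_i^0/\lambda_i$ among the responses of maximal reward. Then $\pi_{i^\star}(t)\to1$.*

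### 3.2 Main Result: Classification of Projection Flows

By the constant rank theorem, the policy near $\theta_0$ depends on $k$ coordinates $x$ and can be written as

$$\pi=\pi^0+Bx+F(x),\qquad F(0)=0,\quad \nabla F(0)=0. \tag{4}$$

Here $B$ is injective and $F$ takes values orthogonal to its range. A reward becomes

$$J_r-J_r(\pi^0)=u^\top x+w^\top F(x),$$

where $u=B^\top r$ and $w$ is the component of $r$ orthogonal to the range of $B$. We identify $r$ with $(u,w)$. The two parts can be chosen independently.

The *curvature space* is $\mathcal S=\{\nabla^2(w^\top F)(0)\}_w$. It consists of the Hessians of the rewards whose gradient vanishes at the base. At a nearby point $x$ it equals $\{\nabla^2(w^\top F)(x)\}_w$, because $u$ can cancel the gradient there.

**Theorem 3.3** (Classification)**.** *A policy-space flow on a manifold $\mathcal M$ of dimension $k\ge3$ is a projection flow if and only if, around every base and for $x$ in a ball about $0$,*

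$$\pi=\pi^0+Bx+\Phi(x)\zeta,\qquad g(x)=\frac{\nabla^2\Phi(x)}{c(x)}. \tag{5}$$

*Here $\zeta$ is a fixed vector orthogonal to the range of $B$, possibly zero. The functions $c>0$ and $\Phi$ are smooth, with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\nabla^2\Phi\succ0$.*

*Under (5), each policy visited before leaving the ball uniquely minimizes $\Phi$ among the policies of the ball with at least its reward. If $\mathcal M$ is a convex open subset of an affine space, these statements hold on all of $\mathcal M$.*

When $\zeta=0$, the class is flat and the flow is a Bregman flow run with the clock $c$. The flows of Anonymous (2026) have $c=1$, and Theorem 3.1 has the geometric mean as its clock. When $\zeta\ne0$, the class is a convex hypersurface in an affine space of dimension $k+1$. The divergence is then the height above the tangent plane at the base.

The proof of necessity constructs cycles. If (5) fails, there are finitely many runs from one base such that each run is beaten on its own reward by the next. Any admissible $D$ would have to increase strictly around this cycle.

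For regular divergences, no other memoryless rule gives further examples.

**Proposition 3.4** (Nonlinear rules)**.** *For each $r$, let $V_r$ be a continuous vector field on $\mathcal M$ with $dJ_r(V_r)>0$ wherever $dJ_r\neq0$. Suppose its trajectories satisfy Definition 2.1 at every base with $D=\mathrm D(\cdot\|\pi^0)$, for a regular divergence $\mathrm D$. Let $g$ be the Hessian of $\mathrm D$ on the diagonal. Then $V_r$ is a positive multiple of $\operatorname{grad}_gJ_r$ wherever $dJ_r\ne0$. In particular, (5) holds if $k\ge3$.*

## 4 LANGUAGE MODEL POLICIES

A language model differs from a single softmax by sharing parameters and by generating tokens sequentially. Each difference is an obstruction on its own.

### 4.1 Setting 1: Shared Parameters

**Setup** We allow redundant parameters, so (1) need not be a policy-space flow. Call a class *curved* if it is real-analytic, its maximal rank is $k\ge2$, and its image lies in no affine space of dimension $k+1$.

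Transformers with softmax attention, GELU or SiLU activations, and normalization with a positive stabilizing constant are analytic. The affine condition holds if $n+3$ different responses to one prompt can each be given probability above $1/2$ by some parameter value. Indeed, those $n+3$ policies are linearly independent by strict diagonal dominance, and $k\le n$.

**Theorem 4.1** (Curved classes have no projection flows)**.** *There is an absolute constant $\eta>0$ with the following property. For every curved class, almost every $\theta_0$, and every sufficiently small neighborhood $W$ of $\theta_0$, with $U=\{\pi_\theta:\theta\in W\}$:*

*(a) No preconditioner makes (1) a projection flow at $\theta_0$.*

*(b) Fix any preconditioner, regular divergence $\mathrm D$, and $C<2$. There are $r\in[0,1]^K$, a time $t>0$ before the flow leaves $W$, and $\pi'\in U$ such that*

$$J_r(\pi')>J_r(\pi(t)),\qquad \mathrm D(\pi(t)\|\pi^0)>C\,\mathrm D(\pi'\|\pi^0).$$

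*If $\dim\mathcal S>2\log_2k+2$, this holds for every $C<\infty$.*

*(c) Fix any regular divergence $\mathrm D$. There are $r\in[0,1]^K$ and levels $J_r(\pi^0)<\ell_1<\ell_2<\sup_UJ_r$ such that no $\pi^1,\pi^2\in U$ with $J_r(\pi^j)=\ell_j$ satisfy*

$$\mathrm D(\pi^j\|\pi^i)\le(1+\eta)\inf_{\pi\in U:\,J_r(\pi)\ge\ell_j}\mathrm D(\pi\|\pi^i)\quad\text{for all }0\le i<j\le2. \tag{6}$$

The competitors belong to the same class, so these gaps are not approximation errors. In (a) and (b), the preconditioner may be tailored to the base. The extra condition in (b) requires only $\dim\mathcal S\ge82$ when $k\le10^{12}$.

Part (c) makes no assumption on the form of the update. Take any procedure whose continuation depends only on its current parameters and the reward, and which passes through both levels within $U$. Its checkpoint $\pi^1$ is itself a possible base. The procedure therefore misses the frontier by a factor greater than $1+\eta$, either from $\pi^0$ or from $\pi^1$.

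### 4.2 Setting 2: Token-Level Tabular Policies

**Setup** Responses are the leaves of a finite rooted tree. Each prefix $s$, meaning an internal node, has at least two children and its own next-token distribution $p_s$. This class is all of $\Delta_K^\circ$, so it has no curvature.

Let $d_s$ be the probability of visiting $s$, and let $Q_s$ be the vector of expected rewards after each next token. A flow is *token-local* if

$$\dot p_s=P_s(\pi)Q_s\qquad\text{for all }s, \tag{7}$$

where each $P_s$ is smooth, symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. Hessians and inverses below are taken on zero-sum vectors. With one logit per prefix and token, GRPO has $P_s=d_s(\operatorname{diag}p_s-p_sp_s^\top)^2$.

**Theorem 4.2** (Token-local projection flows)**.** *Let $K\ge4$. The flow (7) is a projection flow if and only if*

$$P_s(\pi)=c(\pi)\,\nabla^2\varphi_s(p_s)^{-1}\qquad\text{for all }s, \tag{8}$$

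*for one smooth $c>0$ and smooth functions $\varphi_s$ with positive definite Hessians. It then minimizes $\sum_sd_s(\pi)\,\mathrm B_s(p_s\|p_s^0)$ over $\Delta_K^\circ$ at every attained reward level, where $\mathrm B_s$ is the Bregman divergence of $\varphi_s$.*

All prefixes must share one clock, however rarely they are visited. On-policy sampling instead gives prefix $s$ the clock $d_s$.

**Corollary 4.3.** *If the tree has at least two prefixes other than the root, no token-local flow with $P_s=d_sN_s(p_s)$ is a projection flow, whatever the matrices $N_s$ are. This includes GRPO.*

For GRPO the failure can be as large as possible, and it also occurs at convergence.

**Theorem 4.4** (Exchanging verifiers)**.** *Let $\pi^r(t)$ be the token-level GRPO flow for the verifier $r$.*

*(a) For every $\varepsilon>0$ there are a response set $[2]\times[N]\times[L]$ with the uniform base, deterministic binary verifiers $r,r'$, and a time $T$ such that*

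$$J_r(\pi^r(T))=J_{r'}(\pi^{r'}(T))<\varepsilon,\qquad J_{r'}(\pi^r(T))=J_r(\pi^{r'}(T))>1-\varepsilon.$$

*(b) On $[2]\times[3]$ there are a base and two deterministic binary verifiers whose runs converge to two different responses, each accepted by both verifiers.*

Given any function $D$, consider the run in (a) whose endpoint has the larger value of $D$, or either run in a tie. It has accuracy below $\varepsilon$, although accuracy above $1-\varepsilon$ is available at no greater divergence. By (b), no $D$ makes the limit of GRPO its unique minimizer among perfectly accurate policies for every verifier.

## 5 CONCLUSIONS

Minimizing a divergence at every reward level is a rigid property. Single-softmax GRPO has it, for a divergence that favors collapse. Token-level GRPO does not have it, and generically neither does any preconditioned gradient flow on a curved class. On such classes, an update that is to stay arbitrarily close to the frontier for all rewards and bases needs more state than its current parameters.

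Our results concern expected dynamics in continuous time. Theorem 4.1 uses specially chosen rewards and small displacements, so a flow can still be optimal for a particular reward. The constant $\eta$ is not optimized. We do not classify optimizers with momentum, or redundant parameterizations of flat classes and hypersurfaces whose policy velocity depends on more than the policy.

## A RELATED WORKS

### A.1 RL Training Concentrates Probability

Softmax policy gradient reaches the optimal reward in tabular models (Mei et al., 2020). Its concentration among equally rewarded responses is analyzed by Sinha et al. (2026), Fan et al. (2026), Lochab et al. (2026) and Anonymous (2026). We do not claim the collapse in Corollary 3.2 as new. Our contribution there is the variational description of the whole trajectory.

### A.2 Bregman Flows Follow Regularization Paths

For linear objectives, Hessian gradient flows trace Bregman regularization paths (Iusem et al., 1999; Alvarez et al., 2004). Müller and Cayci (2024) develop this for tabular Markov decision processes, including general convex potentials. Sufficiency in the flat case of Theorem 3.3 is this known fact. The potentials in Theorem 4.2 are the dilated functions of Hoda et al. (2010), and the new part is their necessity.

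### A.3 Existence of Implicit Regularizers

Li et al. (2022) relate mirror flows to commuting parameterizations. Azulay et al. (2021) use time changes to find further implicit regularizers. Dauber et al. (2020) and Vardi and Shamir (2021) prove nonexistence results in stochastic convex optimization and ReLU regression. Ali et al. (2019) compare gradient flow with the ridge path for quadratic objectives. The difference between those two paths underlies Lemma D.2.

## B DISCUSSION AND COMPARISON WITH EXISTING WORKS

**First**, Anonymous (2026) and Müller and Cayci (2024) start from a divergence and construct its flow on a flat class. We start from an arbitrary class and flow and decide whether a divergence exists. Theorem 4.1 shows that their exact guarantee has no extension to curved classes. It does not conflict with empirical frontiers that compare several methods on particular tasks.

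**Second**, there are earlier characterizations of Bregman geometry. Csiszár (1991) obtains separable Bregman divergences from axioms that include locality and transitivity. Alvarez et al. (2004, Theorem 3.1) characterize Hessian metrics by requiring every field $x\mapsto x-y$ to be a gradient. Both work on flat domains. We require only efficiency along training paths and allow curved domains. This admits the clock $c$ and the hypersurface family in (5).

**Third**, the geometric mean appears in the logarithmic divergences of Pal and Wong (2018), and Kainth et al. (2022) show that the associated gradient flows are time-changed Hessian flows. The geometry behind Theorem 3.1 is thus implicit in that literature. To our knowledge, its consequence (3) for softmax policy gradient has not been stated.

**Lastly**, we borrow two classical ideas and prove the versions we need. The link between cycles and integrability in Lemma D.3 is Ville's argument from consumer theory (see Hurwicz and Richter, 1979). The use of third derivatives in Lemma D.4 and in Step 1 of Appendix C.2 is a reduction-of-codimension argument (cf. Erbacher, 1971).

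## C PROOFS OF MAIN RESULTS

### C.1 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The vector field (2) is bounded, so its solution exists for all time. Shift the logits so that $z(0)=\log\pi^0$, and put $Z=\sum_ie^{z_i}$. Since $\sum_i\lambda_i\dot z_i=0$,

$$\Gamma_t=Z^{-1}\exp\sum_i\lambda_i\big(z_i(t)-z_i(0)\big)=Z^{-1}.$$

Regard $D=\mathrm D_\lambda(\cdot\|\pi^0)$ as a function on the nonnegative orthant. Then

$$\partial_iD(\pi(t))=\lambda_i\Big(\frac1{\pi_i^0}-\frac{\Gamma_t}{\pi_i(t)}\Big)=\lambda_i\big(e^{-z_i(0)}-e^{-z_i(t)}\big).$$

By (2),

$$-\lambda_i\frac{d}{dt}e^{-z_i}=\Gamma_t\big(r_i-J_r(\pi(t))\big). \tag{9}$$

Hence $\nabla D(\pi(t))=\tau_tr-\nu_t\mathbf 1$ for a scalar $\nu_t$. Direct substitution gives

$$D(\pi)-D(\pi(t))-\nabla D(\pi(t))^\top(\pi-\pi(t))=\Gamma_t\sum_i\lambda_i\frac{\pi_i}{\pi_i(t)}-\prod_i\Big(\frac{\pi_i}{\pi_i^0}\Big)^{\lambda_i}.$$

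The right side equals $\Gamma_t\mathrm D_\lambda(\pi\|\pi(t))$, which proves (3). It is positive for $\pi\ne\pi(t)$ by the weighted AM–GM inequality, which proves uniqueness. □

*Proof of Corollary 3.2.* The reward is nondecreasing along the flow. Suppose it stays below $\max_ir_i-\delta$ for some $\delta>0$. Integrating (9) for an optimal response gives $\tau_\infty<\infty$. By (9) again, every $e^{-z_i}$ is bounded, so every logit is bounded below. Conservation of $\sum_i\lambda_iz_i$ then bounds every logit above. Thus $\Gamma_t=1/Z$ is bounded away from zero, which contradicts $\tau_\infty<\infty$.

Every limit point therefore lies on the optimal face. By (3), its divergence is at most that of the point mass at $i^\star$. On this face $D(\pi)=\sum_i\lambda_i\pi_i/\pi_i^0$, whose unique minimizer is that point mass. □

### C.2 Proof of Theorem 3.3

*Proof.* **Sufficiency.** Under (5), the reward is $u^\top x+\kappa\Phi(x)$ up to a constant, where $\kappa=r^\top\zeta$. The vector $v=\nabla\Phi(x(t))$ satisfies $\dot v=c(u+\kappa v)$ and $v(0)=0$. Hence $v=\sigma u$, where

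$$\dot\sigma=c(1+\kappa\sigma),\qquad\sigma(0)=0.$$

We have $1+\kappa\sigma=\exp(\kappa\int_0^tc)>0$, so $\sigma>0$ for $t>0$.

Let $x'\ne x(t)$ have at least the reward of $x(t)$, and put $\Delta=\Phi(x')-\Phi(x(t))$. Strict convexity gives

$$\Delta>\sigma u^\top(x'-x(t))\ge-\sigma\kappa\Delta.$$

Thus $\Delta>0$, as required.

**Necessity, Step 1: the shape of the class.** Use the coordinates (4) on a ball. Let $F_j$ be the components of $F$ in a fixed basis. Lemma D.2, applied at every point, gives

$$\nabla^2F_j(x)=a_j(x)g(x)$$

with smooth $a_j$. Symmetry of third derivatives gives $\partial_l(a_jg_{ib})=\partial_i(a_jg_{lb})$. Contracting with the inverse metric $(g^{ib})$ yields

$$(k-1)\,\partial_la_j=a_j\sum_{i,b}g^{ib}(\partial_ig_{lb}-\partial_lg_{ib}).$$

The sum does not depend on $j$. Integrating along rays gives $a_j(x)=a_j(0)c(x)$ for a single smooth $c>0$.

Suppose some $a_j(0)$ is nonzero, say $a_1(0)$. Put $\Phi=F_1/a_1(0)$, so that $\nabla^2\Phi=cg$. Each $F_j-a_j(0)\Phi$ has zero Hessian and vanishes to first order at $0$, so it is zero. This gives (5). Otherwise $F\equiv0$, which we assume from now on.

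**Step 2: integrability in the flat case.** The flow is now $\dot x=g(x)^{-1}u$. Write $g_0=g(0)$, and let $\partial_vg$ be the derivative of $g$ at $0$ in direction $v$. The time-one map from $0$ is

$$u\longmapsto g_0^{-1}u-\tfrac12g_0^{-1}\big(\partial_{g_0^{-1}u}\,g\big)g_0^{-1}u+O(|u|^3).$$

It has a smooth local inverse

$$u(x)=g_0x+\tfrac12(\partial_xg)x+O(|x|^3).$$

Every small $x\ne0$ is reached with the reward $u(x)$ and is therefore efficient for it. Lemma D.3 shows that $\alpha=u(x)^\top dx$ satisfies $\alpha\wedge d\alpha=0$ on a punctured neighborhood of $0$.

For a constant vector $a$, let $\gamma_a$ be the one-form $g(a,\cdot)$. Symmetry of $g$ gives

$$d\alpha|_x(v,v')=\tfrac12\big[(\partial_vg)(x,v')-(\partial_{v'}g)(x,v)\big]+O(|x|^2).$$

At $x=\epsilon a$ it follows that

$$\alpha\wedge d\alpha=\tfrac12\epsilon^2(\gamma_a\wedge d\gamma_a)|_0+O(\epsilon^3).$$

The base was arbitrary. Hence $\gamma_a\wedge d\gamma_a=0$ throughout the ball, for every $a$.

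**Step 3: the potential.** Let $\gamma_1,\dots,\gamma_k$ correspond to the standard basis. They form a basis of one-forms at each point. Since $\gamma_i\wedge d\gamma_i=0$, we can write $d\gamma_i=\omega_i\wedge\gamma_i$ with $\omega_i$ smooth. The same condition for $\gamma_i+\gamma_j$ gives

$$(\omega_i-\omega_j)\wedge\gamma_i\wedge\gamma_j=0.$$

So for each $l$, the coefficient of $\gamma_l$ in $\omega_i$ is the same for all $i\ne l$. Let $\omega$ have these common coefficients. Then $d\gamma_i=\omega\wedge\gamma_i$ for all $i$.

Exterior differentiation gives $d\omega\wedge\gamma_i=0$ for all $i$. Because $k\ge3$, this forces $d\omega=0$. By the Poincaré lemma, $\omega=-d\log c$ for some $c>0$, and so $d(c\gamma_i)=0$. The rows of the symmetric matrix $cg$ are thus gradients. A second application of the Poincaré lemma gives $cg=\nabla^2\Phi$. Subtracting an affine function normalizes $\Phi$ and proves (5) with $\zeta=0$.

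If $\mathcal M$ is flat and convex, the conclusion of Step 2 holds at every point in one affine coordinate system. Step 3 and the sufficiency argument then apply on all of $\mathcal M$. □

### C.3 Proof of Proposition 3.4

*Proof.* Use the coordinates (4) at a base where $u\ne0$, and write $V=V_r(\pi^0)$. Suppose $V$ is not parallel to $g^{-1}u$. Since $u^\top V>0$, there is a vector $v$ with $u^\top v>u^\top V$ and $g(v,v)<g(V,V)$. A trajectory satisfies $x(t)=tV+o(t)$. For small $t$, the point $tv$ has larger reward and smaller divergence than $x(t)$, which contradicts efficiency.

Thus $V$ is a multiple of $g^{-1}u$, and the multiple is positive. The rule has the same paths as the gradient flow of $g$, so Theorem 3.3 applies when $k\ge3$. □

### C.4 Proof of Theorem 4.1

*Proof.* Take $\theta_0$ in the full-measure set of Lemma D.4. After any linear change of the coordinates $x$, that lemma supplies $S=\nabla^2(w^\top F)(0)$ and orthonormal vectors $e_1,e_2$ with

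$$\|S\|=1,\qquad Se_1=e_1,\qquad Se_2=-\mu e_2,\qquad\mu\in\{0,1\}. \tag{10}$$

We use rewards $(\epsilon u,w)$, rescaled into $[0,1]^K$ at the end, and put $f(y)=u^\top y+\frac12y^\top Sy$.

We identify policies with their coordinates. For a regular divergence, Taylor's theorem gives a positive definite matrix $A$ such that

$$\epsilon^{-2}\mathrm D(\epsilon y'\|\epsilon y)\longrightarrow(y'-y)^\top A(y'-y) \tag{11}$$

uniformly on bounded sets. If $W$ is small, $\mathrm D(x\|0)$ is also at least a constant times $|x|^2$ on $U$.

**Part (a).** Normalize the coordinates as in Lemma D.1. The matrix in (10) is not a multiple of the identity, so Lemma D.2 applies.

**Part (b).** Keep this normalization, write $A_{ij}=e_i^\top Ae_j$, and take $u=e_2$. By Lemma D.1 and (11), it suffices to find $t$ and $b$ such that the solution of $\dot y=u+Sy$, $y(0)=0$, satisfies

$$f(b)>f(y(t)),\qquad y(t)^\top Ay(t)>C\,b^\top Ab.$$

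Suppose $\mu=1$. Replacing $S$ by $-S$ and exchanging $e_1,e_2$ if necessary, assume $A_{11}\le A_{22}$. Choose the sign of $e_1$ so that $A_{12}\le0$. Then $y(t)=(1-e^{-t})e_2$ and $f(y(t))<1/2$. The point $b=(e_1+e_2)/2$ has $f(b)=1/2$ and $b^\top Ab\le A_{22}/2$. The ratio of the two quadratic forms is at least $2(1-e^{-t})^2$, which exceeds any $C<2$ for large $t$.

Suppose $\mu=0$. Then $y(t)=te_2$ and $f(y(t))=t$. The point $b=2\sqrt t\,e_1$ has $f(b)=2t$. The ratio is $tA_{22}/(4A_{11})$, which is unbounded. Lemma D.4 provides this case whenever $\dim\mathcal S>2\log_2k+2$.

**Part (c).** Now normalize the coordinates so that $A=I$, and choose $S$ as in (10). Put $u=e_1+e_2$, $R=(I-S/2)^{-1}$, and

$$q_0=0,\qquad q_1=\tfrac12Ru,\qquad q_2=\tfrac12(R+R^2)u.$$

For $i=1,2$ we have $\nabla f(q_i)=R^iu=2(q_i-q_{i-1})\neq0$. The function $|y-q_{i-1}|^2-f(y)$ is therefore stationary at $q_i$, and its Hessian is $2I-S\succeq I$. It follows that $f(q_i)>f(q_{i-1})$ and that

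$$f(y)\ge f(q_i)\ \Longrightarrow\ |y-q_{i-1}|^2\ge|q_i-q_{i-1}|^2+\tfrac12|y-q_i|^2. \tag{12}$$

The eigenvalues of $R$ on $e_1$ and $e_2$ differ, so $q_2$ is not parallel to $\nabla f(q_2)=R^2u$. Hence there is $b\in\operatorname{span}(e_1,e_2)$ with $f(b)>f(q_2)$ and $|b|<|q_2|$. The coordinates of $q_1,q_2,b$ in this plane depend only on $\mu\in\{0,1\}$.

Set $\ell_i=J_r(\pi^0)+\epsilon^2f(q_i)$. For small $\epsilon$, the point $\epsilon b$ has reward above $\ell_2$. Any fixed point near $q_i$ with larger value of $f$ similarly gives a competitor at level $\ell_i$.

Suppose that (6) can be satisfied along a sequence $\epsilon\to0$. These competitors show that $\mathrm D(\pi^j\|\pi^0)=O(\epsilon^2)$. The coordinates of $\pi^1,\pi^2$, divided by $\epsilon$, thus converge along a subsequence to points $y_1,y_2$. They satisfy $f(y_i)=f(q_i)$ and

$$|y_1|^2\le(1+\eta)|q_1|^2,\qquad |y_2-y_1|^2\le(1+\eta)|q_2-y_1|^2,\qquad |y_2|^2\le(1+\eta)|b|^2.$$

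Take $\eta\le1$. All implied constants below are absolute. The first inequality and (12) give $|y_1-q_1|=O(\eta^{1/2})$. The second then gives $|y_2-q_1|\le|q_2-q_1|+O(\eta^{1/2})$. By (12), $|y_2-q_2|=O(\eta^{1/4})$.

Since $|b|<|q_2|$, this contradicts the third inequality once $\eta$ is below an absolute constant. For such $\eta$, condition (6) cannot be satisfied when $\epsilon$ is small. □

### C.5 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* The vectors $p_s$ are global coordinates on $\Delta_K^\circ$, and the gradient of $J_r$ in $p_s$ is $d_sQ_s$. Thus (7) is the gradient flow of the block-diagonal metric $g=\bigoplus_sd_sP_s^{-1}$.

**Sufficiency.** Let $D(\pi)=\sum_sd_s\mathrm B_s(p_s\|p_s^0)$. Along a straight line in $\Delta_K^\circ$, both $d_s$ and $d_sp_s$ are affine, so $2d_s'p_s'+d_sp_s''=0$. Consequently

$$D''=\sum_sd_s\,\nabla^2\varphi_s(p_s)(p_s',p_s').$$

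Under (8), this says $\nabla^2D=cg$. The function $D$ vanishes to first order at $\pi^0$, so Theorem 3.3 applies with $\Phi=D$.

**Necessity.** Theorem 3.3 gives $cg=h$, where $h=\nabla^2\Phi$ is a Hessian in the variable $\pi$. Let $v,w$ be constant directions in block $s$, and let $a$ be one in another block $s'$. Subscripts on $\pi$ denote derivatives in these directions.

The policy is affine in each block, so $\pi_{vw}=0$. Different blocks are $h$-orthogonal. Therefore

$$\partial_a\,h(\pi_v,\pi_w)=\nabla^3\Phi(\pi_a,\pi_v,\pi_w)+h(\pi_{av},\pi_w)+h(\pi_v,\pi_{aw}),$$

$$0=\partial_v\,h(\pi_a,\pi_w)=\nabla^3\Phi(\pi_a,\pi_v,\pi_w)+h(\pi_{av},\pi_w).$$

Subtracting gives $\partial_ah(\pi_v,\pi_w)=h(\pi_v,\pi_{aw})$.

The vector $\pi_w/d_s$ depends only on blocks strictly below $s$. If $s'$ is not below $s$, then $\pi_{aw}=(\partial_a\log d_s)\pi_w$. If $s'$ is below $s$, then $\pi_{aw}=(\partial_w\log d_{s'})\pi_a$ is orthogonal to $\pi_v$, and $\partial_ad_s=0$. In both cases,

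$$\partial_a\big(h(\pi_v,\pi_w)/d_s\big)=0.$$

Hence block $s$ of $h/d_s$ depends only on $p_s$. Fix the other blocks and let $\varphi_s$ be the resulting function $\Phi/d_s$ of $p_s$. Since $\pi$ is affine in $p_s$ and $d_s$ does not depend on $p_s$, this block equals $\nabla^2\varphi_s$. Now $cg=h$ gives (8). □

*Proof of Corollary 4.3.* Such a tree has $K\ge4$. If (8) holds, then $c/d_s$ depends only on $p_s$ for each $s$. At the root, this says that $c$ depends only on the root distribution. For any other $s$, neither $c$ nor $d_s$ depends on $p_s$, so $c/d_s$ is constant. Two distinct prefixes would then have a constant ratio of visitation probabilities over all policies, which is false. □

### C.6 Proof of Theorem 4.4

*Proof.* In both parts, $r'$ is obtained from $r$ by exchanging the two values of the first token. The base is invariant under this exchange, so it suffices to study $r$.

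**Part (a).** Let $\delta\le1/4$ be the reciprocal of an integer, with $3\delta<\varepsilon$. First consider responses in $[2]\times[N]$, the uniform base, and the rewards

$$R(1,1)=2\delta,\qquad R(2,1)=1,\qquad R(1,j)=\delta,\qquad R(2,j)=0\qquad(j\ge2).$$

Let $x$ be the probability of first token $1$. Let $a$ and $b$ be the probabilities of second token $1$ after the prefixes $1$ and $2$. The remaining tokens at each prefix stay equally likely. With $\kappa=N/(N-1)\in(1,2]$, the GRPO flow is

$$\dot x=2x^2(1-x)^2\big(\delta(1+a)-b\big),$$

$$\dot a=\kappa\delta x\,a^2(1-a)^2,\qquad \dot b=\kappa(1-x)\,b^2(1-b)^2,$$

with $x(0)=1/2$ and $a(0)=b(0)=1/N$. Put $T=2N/\delta^3$, and choose $N$ so large that

$$N-\frac8\delta\log\Big(1+\frac{\delta T}8\Big)>\frac2\delta. \tag{13}$$

As long as $b\le\delta/2$, the probability $x$ increases and $\frac d{dt}(1-x)^{-1}\ge\delta/4$. Thus

$$1-x\le\frac4{8+\delta t},\qquad \frac d{dt}\frac1b\ge-\frac8{8+\delta t}.$$

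By (13), $b$ cannot reach $\delta/2$ by time $T$. These bounds therefore hold on $[0,T]$, and $x(T)>1-\delta$.

The probability $a$ is increasing. If $a(T)\le1-\delta$, then $\frac d{dt}a^{-1}\le-\delta^3/2$ on $[0,T]$. This gives $1/a(T)\le0$, which is impossible. Hence $a(T)>1-\delta$.

At time $T$, the value of $R$ is $x\delta(1+a)+(1-x)b<3\delta$. The exchanged reward equals one on the response $(1,1)$, so its value is at least $xa>1-2\delta$.

Now append a third token in $[L]$, with $L\delta$ an integer, and define

$$r(y_1,y_2,y_3)=\mathbb 1\{y_3\le L\,R(y_1,y_2)\}.$$

All logits start at zero. A third-token logit has speed at most the conditional probability of that token. This is at most $e^2/L$ while these logits lie in $[-1,1]$. For $L>e^2T$, they therefore stay within $e^2T/L$ of zero on $[0,T]$.

As $L\to\infty$, the success probability after each two-token prefix converges to $R$, uniformly on $[0,T]$. The first two levels obey the two-token logit equations with these probabilities as rewards. By Grönwall's inequality, they converge to the solution above. Both strict accuracy bounds persist for large $L$.

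**Part (b).** Let the first token be uniform, and let the second have law $(1/2,1/4,1/4)$ after either prefix. Let $r$ accept $(1,1)$, $(1,2)$ and $(2,1)$. Both $r$ and $r'$ accept $(1,1)$ and $(2,1)$.

With $x$ as before, the two prefixes follow single-context GRPO flows with clocks $\sigma_1=\int_0^tx$ and $\sigma_2=\int_0^t(1-x)$. Let $E_1(\sigma)$ and $E_2(\sigma)$ be the error probabilities of those flows. A single-context flow satisfies

$$E'=-\|\nabla_zJ\|^2=-E^2(1-E)^2\big(\|\rho^+\|^2+\|\rho^-\|^2\big),$$

where $\rho^+$ and $\rho^-$ are the token laws conditional on success and failure.

At prefix $2$, the last factor is $3/2$ by symmetry, so $E_2(\sigma)\sim2/(3\sigma)$. At prefix $1$, the log-ratio of the two correct tokens has derivative $E_1$ times their probability difference. Their ratio thus increases from $2$, and the last factor is at least $1+5/9$. Since $E_1(0)<E_2(0)$, comparison of the two equations gives

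$$E_1(\sigma)<E_2(28\sigma/27).$$

At the root,

$$\frac d{dt}\log\frac x{1-x}=2x(1-x)\big(E_2(\sigma_2)-E_1(\sigma_1)\big).$$

While $x\ge1/2$, we have $\sigma_1\ge t/2\ge\sigma_2$. The last factor then exceeds $E_2(t/2)-E_2(14t/27)\ge0$, so $x$ increases for all time. This lower bound is asymptotic to $1/(21t)$ and is not integrable. Hence $x\to1$.

Since $\sigma_1\to\infty$, Corollary 3.2 shows that the run converges to $(1,1)$. By symmetry, the run for $r'$ converges to $(2,1)$. □

## D SUPPORTING LEMMAS

### D.1 The Flow Near the Base

In the coordinates (4), the flow (1) gives $\dot x=\Lambda(\theta)\nabla_xJ_r$, where $\Lambda=(\partial x/\partial\theta)P(\partial x/\partial\theta)^\top$ is positive definite. For a policy-space flow, $\Lambda=g^{-1}$.

**Lemma D.1** (Quadratic limit)**.** *Change $x$ linearly so that $\Lambda(\theta_0)=I$. Fix $u,w$ and $T<\infty$. Put $S=\nabla^2(w^\top F)(0)$ and $f(y)=u^\top y+\frac12y^\top Sy$. For the reward $r=(\epsilon u,w)$, as $\epsilon\downarrow0$,*

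$$\theta(t)-\theta_0=O(\epsilon),\qquad x(t)/\epsilon\to y(t)$$

*uniformly on $[0,T]$, where $\dot y=u+Sy$ and $y(0)=0$. Moreover, $\epsilon^{-2}\big(J_r(\epsilon y)-J_r(0)\big)\to f(y)$ uniformly on bounded sets.*

*Proof.* We have $\nabla_xJ_r=\epsilon u+Sx+O(|x|^2)$. Near $\theta_0$, this gives $|\dot\theta|=O(\epsilon+|\theta-\theta_0|)$. Grönwall's inequality yields the first bound and keeps the flow near $\theta_0$ on $[0,T]$.

The rescaled path $y_\epsilon=x/\epsilon$ then satisfies $\dot y_\epsilon=u+Sy_\epsilon+o(1)$ uniformly. Grönwall's inequality gives its convergence. The last claim is Taylor's theorem. □

### D.2 Curvature Produces Cycles

**Lemma D.2.** *Let $k\ge2$. If (1) is a projection flow at $\theta_0$, every $S\in\mathcal S$ is a multiple of $\Lambda(\theta_0)^{-1}$.*

*Proof.* Normalize as in Lemma D.1. Suppose $S=\nabla^2(w^\top F)(0)$ has orthonormal eigenvectors $e_1,e_2$ with eigenvalues $s_1\ne s_2$. Take $u=e_1+e_2$ and put $a=y(1)$. In these two directions, $\nabla f(a)$ has components $e^{s_i}$, and $a$ has components

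$$e^{s_i}\int_0^1e^{-s_it}\,dt.$$

The two integrals differ, so $a$ and $\nabla f(a)$ are linearly independent. Hence there is $b\ne0$ near $a$ with $|b|<|a|$ and $f(b)>f(a)$.

Join $b$ to $a$ by a smooth planar spiral whose radius has positive derivative. A fine subdivision gives nonzero points $b=y_0,y_1,\dots,y_M=a$ with

$$y_i^\top(y_{i+1}-y_i)>0\qquad(i<M).$$

For $i<M$, run the flow for unit time with the reward $(\epsilon y_i,0)$. For $i=M$, use $(\epsilon u,w)$. By Lemma D.1, the endpoints are $x_i=\epsilon(y_i+o(1))$, and all runs stay in $W$ when $\epsilon$ is small.

For small $\epsilon$, the point $x_{i+1}$ has larger reward than $x_i$ under reward $i$, for each $i<M$. Also, $x_0$ has larger reward than $x_M$ under reward $M$. Efficiency gives

$$D(x_0)<D(x_1)<\dots<D(x_M)<D(x_0),$$

a contradiction. □

### D.3 Efficiency Implies Integrability

**Lemma D.3.** *Let $\alpha=u(x)^\top dx$ be a smooth, nowhere vanishing one-form on an open set $V\subseteq\mathbb R^k$. Suppose a function $D:V\to\mathbb R$ satisfies $D(x')>D(x)$ whenever $u(x)^\top(x'-x)>0$. Then $\alpha\wedge d\alpha=0$.*

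*Proof.* Consider a compact $C^1$ curve $\gamma$ with $\alpha(\dot\gamma)>0$. By uniform continuity, consecutive points of a fine subdivision satisfy $u(x_i)^\top(x_{i+1}-x_i)>0$. Hence $D$ is larger at the end of the curve than at its start.

Suppose $\alpha\wedge d\alpha\ne0$ at $x_0$. There are then smooth local vector fields $X,Y$ in the kernel of $\alpha$ with

$$\alpha([X,Y])=-d\alpha(X,Y)<0\quad\text{at }x_0.$$

Choose a field $Z$ with $\alpha(Z)=1$. Starting from $x_0$, follow $X+s^2Z$, $Y+s^2Z$, $-X+s^2Z$ and $-Y+s^2Z$, each for time $s$. The endpoint is

$$x_1=x_0+s^2[X,Y](x_0)+O(s^3).$$

Along each arc $\alpha(\dot\gamma)=s^2>0$, so $D(x_1)>D(x_0)$. For small $s$, however,

$$u(x_1)^\top(x_0-x_1)=-s^2\alpha([X,Y])(x_0)+O(s^3)>0.$$

This gives $D(x_0)>D(x_1)$, a contradiction. □

### D.4 Curvature at a Generic Base

We use the following theorem of Adams et al. (1965). Write $k=(2j+1)2^{4a+b}$ with nonnegative integers $j,a,b$ and $b\le3$. A linear space of real $k\times k$ matrices whose nonzero members are all invertible has dimension at most $8a+2^b$. This number is at most $2\log_2k+2$.

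**Lemma D.4.** *For a curved class, almost every $\theta_0$ has a neighborhood on which the rank is $k$, and has the following property. After any linear change of $x$, the space $\mathcal S$ contains a matrix satisfying (10). If $\dim\mathcal S>2\log_2k+2$, one can take $\mu=0$.*

*Proof.* Consider the parameters at which both the span of the first derivatives of $\pi_\theta$, and the span of its first and second derivatives, have maximal dimension. Call these dimensions $k$ and $k+m$. This set is open. Its complement is contained in the zero set of a nonzero analytic function, so it has measure zero. On this set $\dim\mathcal S=m$. Fix $\theta_0$ in it.

If an affine space contains the image of a nonempty open set of parameters, analyticity implies that it contains the whole class. If $m=0$, then $F$ vanishes near $0$, so the class lies in an affine space of dimension $k$. This is excluded.

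Suppose $m=1$. Choose the components of $F$ so that $\nabla^2F_1(0)\ne0$. Near $0$ we have $\nabla^2F_j=a_j\nabla^2F_1$ with smooth $a_j$. Symmetry of third derivatives gives

$$(\partial_la_j)\,\partial_i\partial_bF_1=(\partial_ia_j)\,\partial_l\partial_bF_1.$$

Thus $\nabla a_j$ and any column of $\nabla^2F_1$ are linearly dependent. If $\nabla^2F_1(0)$ had rank at least two, every $a_j$ would be locally constant. Then $F_j=a_jF_1$, and the class would lie in an affine space of dimension $k+1$. This is also excluded. So $\nabla^2F_1(0)$ has rank one, and a multiple of it satisfies (10) with $\mu=0$.

Suppose $m\ge2$. On a circle about the origin in a two-dimensional subspace of $\mathcal S$, the function $\lambda_{\max}+\lambda_{\min}$ is continuous and odd. It therefore vanishes at some nonzero $S$. Rescaling gives (10) with $\mu=1$.

Finally, if $m>2\log_2k+2$, the cited theorem gives a nonzero singular matrix in $\mathcal S$. Dividing it by an eigenvalue of largest absolute value gives (10) with $\mu=0$. □
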